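# Which Hypothesis Classes Does a Causal Graph Make Learnable?

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph (CG) restricts the distributions that a learner can face. It has not been known which hypothesis classes become learnable under this restriction, or whether existing methods exploit it optimally. In this work, we study both questions, allowing hidden variables and making no smoothness or positivity assumption. We introduce the *causal VC dimension* and prove three results. First, for every CG, this dimension determines the sample complexity up to a polynomial and a factor logarithmic in the size of the data space. Second, on infinite spaces it characterizes learnability exactly when the CG is *collision-free*, which for a fully observed CG means that there is no v-structure. For every other CG, no criterion based on shattered sets characterizes learnability. Third, for fully observed CGs without v-structures, the data augmentation of Teshima and Sugiyama is a minimax optimal risk estimator for every bounded loss class and every sample size, up to a factor linear in the number of variables.

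## 1 Introduction

Prior knowledge of a *causal graph* (CG) is expected to help prediction when data are scarce. Teshima and Sugiyama [1] turned this expectation into a model-agnostic method, which recombines the coordinates of the training points according to the CG. Under smoothness assumptions, they gave an excess risk bound suggesting that the CG lowers the effective complexity of the hypothesis class. They also asked whether their method estimates the risk optimally, and how to use the constraints of hidden-variable CGs that it ignores.

An upper bound alone does not identify the effective complexity. Without a CG, the Vapnik–Chervonenkis (VC) dimension does. For independent variables, the VC dimension along axis-parallel lines does [2, 3, 4], and this was recently extended to weakly dependent variables [5]. A single edge already falls outside these results, because a child may copy its parent. In this work, we develop the corresponding theory for arbitrary CGs.

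**Illustrative example: trivariate case.** Consider the CG $X_1\leftarrow Y\to X_2$. If finitely many points have distinct values of $Y$, then every distribution on them is compatible with the CG. A class that shatters many such points therefore remains hard. In contrast, two points that share $Y$ and differ in both $X_1$ and $X_2$ cannot form the support of a compatible distribution. We show that only sets on which all distributions are compatible can obstruct learning. For $X_1\to Y\leftarrow X_2$, the same principle holds up to a logarithm of the alphabet size, but it fails on infinite alphabets.

**Our contributions.** (i) For every CG, we bound the sample complexity from both sides in terms of one combinatorial dimension (Theorem 1). (ii) We determine exactly which CGs admit a characterization of learnability by shattering (Theorem 2). (iii) We prove that the augmentation of [1] is minimax optimal, up to a factor linear in the number of variables, for fully observed CGs without v-structures (Theorem 3).

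## 2 Problem Setup

In this section, we define the statistical model and two learning tasks.

**Basic notation.** Let $[N]=\{1,\dots,N\}$. For vectors $z,z'$, let $z^S$ be the sub-vector indexed by $S$, and let $\Delta(z,z')=\{j:z^j\ne z'^j\}$. Write $Pf=\int f\,dP$ and $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu f|$. The $\sigma_i$ are independent uniform signs. The letters $c,C$ denote positive universal constants, and $C_D$ depends only on $D$. The data space is a product $\mathcal Z=\prod_{j=1}^D\mathcal Z^j$ of standard Borel spaces. Function classes are nonempty, countable, and consist of Borel functions.

**Assumption.** Let $G$ be a directed acyclic graph on $V=[D]\cup U$, where the vertices of $U$ are hidden and real-valued. Let $\mathcal P(G)$ be the set of laws of $Z=W^{[D]}$ generated by structural equations
$$W^v=\phi_v(W^{\mathrm{pa}(v)},E_v)\qquad(v\in V),$$
with Borel functions $\phi_v$ and independent uniform noises $E_v$. We assume only that the law $P$ of $Z$ belongs to $\mathcal P(G)$.

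**Details on the assumption.** If $U=\emptyset$, this is the usual Markov factorization. The factorization assumed in [1] is the special case in which the Markov pillows serve as parent sets. Keeping $U$ explicit retains all equality and inequality constraints of a hidden-variable model.

**Problem setup and goal.** Both tasks use $n$ independent observations.

In *risk estimation*, we are given a class $\mathcal F$ of functions $\mathcal Z\to[0,1]$, and we study
$$\mathrm{Est}_n(\mathcal F)=\inf_{\hat R}\sup_{P\in\mathcal P(G)}\mathbb E\sup_{f\in\mathcal F}|\hat R(f)-Pf|.$$
Typically, $\mathcal F$ is the loss class for predicting one coordinate from the others. Minimizing $\hat R$ then gives an excess risk of at most twice the estimation error.

In *classification*, we are given a class $\mathcal H$ of functions $\mathcal Z\to\{0,1\}$. Each observation also has a binary label $Y$, whose conditional law given $Z$ is arbitrary. We study
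$$\mathrm{Cls}_n(\mathcal H)=\inf_{\hat h}\ \sup\ \Big\{\Pr[\hat h(Z)\ne Y]-\inf_{h\in\mathcal H}\Pr[h(Z)\ne Y]\Big\}.$$
The supremum is over laws of $(Z,Y)$ with marginal in $\mathcal P(G)$, and the learned $\hat h$ need not belong to $\mathcal H$.

A class is *estimable* if $\mathrm{Est}_n\to0$ and *learnable* if $\mathrm{Cls}_n\to0$. Our goal is to identify these classes.

## 3 Proposed Complexity Measure

In this section, we define the sets on which the CG gives no information, and we measure complexity on those sets only.

**Effect sets.** A *root* of $T\subset V$ is a vertex of $T$ with no parent in $T$. We call $T$ *rooted* if it has exactly one root. An *effect set* is a nonempty set of the form $T\cap[D]$ with $T$ rooted. Informally, it is a set of observed variables that an intervention on one variable can change while leaving the other observed variables unchanged.

**Definition 1 (Causal line).** A *causal line* is the projection to $\mathcal Z$ of a finite set in $\mathcal Z\times\mathbb R^U$ in which $\Delta(w,w')$ is rooted for all $w\neq w'$.

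The counterfactual versions of one unit under changes to one noise variable form a causal line, and every distribution on a causal line belongs to $\mathcal P(G)$ (Lemma 4).

**Definition 2 (Causal complexities).** The *causal VC dimension* $d_G(\mathcal H)$ is the supremum of the sizes of causal lines shattered by $\mathcal H$. The *causal Rademacher complexity* is
$$\rho_n(\mathcal F)=\sup\ \mathbb E_\sigma\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\sigma_i\big(f(z_i)-f(z_i')\big)\Big|,$$
where the outer supremum is over points $z_1,z_1',\dots,z_n,z_n'$, possibly repeated, on a common causal line.

**Definition 3 (Collision).** A *collision* is a pair of intersecting effect sets whose union is not an effect set.

A fully observed CG has a collision exactly when it has a *v-structure*, that is, $a\to v\leftarrow b$ with $a,b$ nonadjacent (Lemma 4).

## 4 Theoretical Justification

In this section, we state the main results. The proofs are in Appendix A.

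**Theorem 1 (All causal graphs).** *Suppose that $V$ can be partitioned into $\kappa$ cliques.*

*(a) For every $\mathcal F$ and $n$, we have $\mathrm{Est}_n(\mathcal F)\ge\rho_n(\mathcal F)/8$. If $d=d_G(\mathcal H)\ge2$, then both $\mathrm{Est}_n(\mathcal H)$ and $\mathrm{Cls}_n(\mathcal H)$ are at least $c\min\{1,\sqrt{d/n}\}$.*

*(b) If $\mathcal Z$ is finite, then for all $m,n\geq1$,*
$$\mathrm{Est}_n(\mathcal F)\le3\kappa\rho_m(\mathcal F)+2\sqrt{\frac{m^\kappa\log|\mathcal Z|}{n}}.$$

*(c) If $\mathcal Z$ is finite, $d=d_G(\mathcal H)\ge2$ and $0<\varepsilon<c$, then in either task the least sample size $n(\varepsilon)$ that achieves error $\varepsilon$ satisfies*
$$\frac{c\,d}{\varepsilon^2}\ \le\ n(\varepsilon)\ \le\ \Big(\frac{C\kappa^2d}{\varepsilon^2}\Big)^{\kappa}\,\frac{\log|\mathcal Z|}{\varepsilon^2}.$$

Thus, for a fixed CG, a sequence of classes has sample complexity polynomial in $1/\varepsilon$ and the bit length of an observation if and only if its causal VC dimension is polynomial in that length. The next theorem determines when the dependence on $|\mathcal Z|$ can be removed.

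**Theorem 2 (Dichotomy).**

*(a) Suppose that $G$ has no collision. On any $\mathcal Z$, a class $\mathcal F$ is estimable if and only if $\rho_n(\mathcal F)\to0$. For binary classes,*
$$\mathcal H\text{ is learnable}\iff\mathcal H\text{ is estimable}\iff d_G(\mathcal H)<\infty.$$
*If $1\le d=d_G(\mathcal H)<\infty$, then $(2d/\varepsilon)^{C_D}$ observations suffice for error $\varepsilon\in(0,1)$ in either task.*

*(b) Suppose that $G$ has a collision, and let $\mathcal Z=\mathbb N^D$. There are classes $\mathcal H,\mathcal H'$ that shatter exactly the same finite sets and have causal VC dimension at most $2$, such that $\mathcal H'$ is estimable and learnable, whereas*
$$\mathrm{Est}_n(\mathcal H)\ge\tfrac1{16},\qquad\mathrm{Cls}_n(\mathcal H)\ge\tfrac14\qquad\text{for all }n.$$
*For each $n$, these two bounds also hold for a class with $d_G\le2$ on a finite space with $\log\log|\mathcal Z|\le C_D\,n\log(n+1)$.*

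For $U=\emptyset$, the method of [1] with the identity kernel estimates $Pf$ by $\hat P_{\rm aug}f$, where
$$\hat P_{\rm aug}(z)=\prod_{j=1}^D\frac{\#\{i:Z_i^j=z^j,\ Z_i^{\mathrm{pa}(j)}=z^{\mathrm{pa}(j)}\}}{\#\{i:Z_i^{\mathrm{pa}(j)}=z^{\mathrm{pa}(j)}\}},\qquad 0/0:=0.$$

**Theorem 3 (Optimality of augmentation).** *Suppose that $U=\emptyset$ and $G$ has no v-structure. Then $\hat P_{\rm aug}f$ is unbiased, and for every $\mathcal Z$, $\mathcal F$ and $n$,*
$$\tfrac18\rho_n(\mathcal F)\ \le\ \mathrm{Est}_n(\mathcal F)\ \le\ \sup_{P\in\mathcal P(G)}\mathbb E\|\hat P_{\rm aug}-P\|_{\mathcal F}\ \le\ D\,\rho_n(\mathcal F).$$
*For a binary class, the last quantity is at most $CD\sqrt{d_G(\mathcal F)/n}$.*

Finally, up to polynomials, the dimension depends on the CG only through its effect sets.

**Proposition 1 (Comparison of CGs).** *Let $G,G'$ have the same observed vertices. If every effect set of $G'$ is an effect set of $G$, then $d_{G'}(\mathcal H)\le D!\,d_G(\mathcal H)^D$ for every $\mathcal H$. Otherwise, for every $q$, some class on $[q]^D$ has $d_G=1$ and $d_{G'}=q$.*

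**Implications.** Theorem 3 identifies the complexity reduction suggested in [1], and it answers the optimality question in the finite-sample minimax sense. By Theorem 2(b), if there is a v-structure, no estimator has a bound of the form $C_D\rho_n(\mathcal F)$ for all classes. The estimator in Theorem 1(b) also tolerates misspecification: if $P$ is within total variation distance $\eta$ of a member of $\mathcal P(G)$, the bound increases by at most $3\eta$.

**Scope of the analysis.** The estimators in Theorems 1 and 2 are not computationally efficient. For CGs with a collision, the worst-case dependence on the space lies between $\log\log|\mathcal Z|/\log\log\log|\mathcal Z|$ and $\log|\mathcal Z|$, and we do not close this gap. The lower bounds are worst-case over $\mathcal P(G)$, so additional smoothness assumptions can give better rates.

## 5 Examples

In this section, we apply the results to three CGs.

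**Instrumental variable.** Take the chain $1\to2\to3$ and add a hidden parent of $2$ and $3$. This removes the chain's conditional independence. However, in both CGs the effect sets are all nonempty subsets of $[3]$ except $\{1,3\}$, and there is no collision. By Theorem 2(a) and Proposition 1, exactly the same classes are learnable with and without the confounder.

**Triangle.** Let each pair among three observed variables have its own hidden parent, with no other edges. The factorization of [1] is then vacuous. Yet $\{1,2,3\}$ is not an effect set. The class of all subsets of the diagonal of $[q]^3$ therefore has $d_G=1$. At fixed accuracy, Theorem 1(b) estimates it from $O(\log q)$ observations, whereas $\Omega(q)$ are needed without the CG. Hence a CG that implies no conditional independence can reduce the sample complexity exponentially.

**Independent features.** Let $G$ have no edges or hidden vertices, and let $\mathcal H$ contain all classifiers on $[q]^D$. Then $d_G=q$ and $\kappa=D$. Classification under the uniform marginal needs $\Omega(q^D)$ observations. The exponent $\kappa$ of $d$ in Theorem 1(c) therefore cannot be lowered in general.

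## 6 Related Work and Discussion

In this section, we compare the results with earlier work and credit the techniques we borrow.

### 6.1 CGs and Predictive Modeling

**Augmentation.** The guarantee of [1] assumes smooth densities and has no accompanying lower bound. Gajewski et al. [6] prove variance reduction for a related augmentation in linear Gaussian models. The measure $\hat P_{\rm aug}$ in Theorem 3 is the classical maximum likelihood estimator of a decomposable model [7]. Our contribution there is the two-sided bound for every function class.

**Distribution estimation.** Graphical models have been learned in total variation, with polynomial dependence on the alphabet size [8], and in Wasserstein distance under continuity assumptions on the kernels [9]. Those results concern particular metrics, whereas ours apply to each function class.

**Hidden variables.** Inequality constraints for the instrumental and triangle CGs are well studied [10, 11]. The domination argument in Lemma 2 is the one that Evans [10] used to derive such constraints.

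### 6.2 Learning under Restricted Distributions

**Product spaces.** The closest results are [2, 3, 4] for product distributions and Holzman, Moran and Shlimovich [5] for distributions that are uniformly absolutely continuous with respect to the product of their marginals. For a CG without edges, $d_G$ is the linear VC dimension of [5]. Lemma 5 is the telescoping argument of [2, 3], and the use of the sample grid as a net follows [5].

**General families.** Bounded metric entropy does not imply learnability over a general family of distributions [12]; see also [13]. Theorem 2(b) locates a related obstruction in causal models. Its construction uses replicated secret sharing [14]. Theorem 1(b) uses the minimum distance method of Yatracos [15].

## 7 Conclusion

We introduced a dimension that measures how much complexity remains in a class once a CG is known. It characterizes polynomial sample complexity for all CGs, and it characterizes learnability on arbitrary spaces exactly for collision-free CGs. For fully observed CGs without v-structures, simple data augmentation attains the corresponding rate. The exact dependence on the alphabet size in the presence of a collision remains open.

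## Appendix A: Details and Proofs of the Theoretical Analysis

We first prove the main results, and then give the lemmas and facts that they use. For nonempty $S\subset[D]$, an *$S$-sunflower* is a finite subset of $\mathcal Z$ in which $\Delta(z,z')=S$ for all $z\ne z'$.

### A.1 Proof of Theorem 1

**Part (a).** Fix $z_1,z_1',\dots,z_n,z_n'$ on a causal line, and put $b_i(f)=f(z_i)-f(z_i')$. Define $P_\sigma$ by drawing $i$ uniformly from $[2n]$. If $i\le n$, output $z_i$ when $\sigma_i=1$ and $z_i'$ otherwise. If $i>n$, output $z_1$. By Lemma 4(a), $P_\sigma\in\mathcal P(G)$. Up to a term that does not depend on $\sigma$, the value $P_\sigma f$ equals $\frac1{4n}\sum_i\sigma_ib_i(f)$.

Draw $\sigma$ uniformly, and reveal to the estimator the sampled indices and their signs. Let $J$ be the set of unsampled indices in $[n]$. The signs on $J$ remain uniform. Pairing them with their negatives and using the triangle inequality, we see that the expected error is at least
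$$\frac1{4n}\mathbb E\sup_f\Big|\sum_{i\in J}\sigma_ib_i(f)\Big|.$$
The set $J$ is independent of $\sigma$ and contains each $i\in[n]$ with probability $(1-\frac1{2n})^n\ge\frac12$. Applying Jensen's inequality in $J$ and taking the supremum over the points gives $\mathrm{Est}_n\ge\rho_n/8$.

For binary classes, the estimation bound follows from Lemma 7(a). The classification bound is Fact 2 applied to a shattered causal line, on which all marginals are allowed by Lemma 4(a).

**Part (b).** Assume $|\mathcal Z|\ge2$ and put $t=m^\kappa$. Let $\mathcal Q$ be the set of uniform distributions on multisets of $t$ points, so $|\mathcal Q|\le|\mathcal Z|^t$. For each unordered pair $Q\neq Q'$ in $\mathcal Q$, choose a function in the closure of $\mathcal F$ that attains $\|Q-Q'\|_{\mathcal F}$. Let $\mathcal T$ be the set of chosen functions. Let $P_n$ be the empirical measure, and let $\hat Q$ minimize $\|Q-P_n\|_{\mathcal T}$ over $\mathcal Q$.

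By Lemma 1, some $Q^*\in\mathcal Q$ has $\|Q^*-P\|_{\mathcal F}\le\alpha:=\kappa\rho_m(\mathcal F)$. Then
$$\|\hat Q-Q^*\|_{\mathcal F}=\|\hat Q-Q^*\|_{\mathcal T}\le2\|Q^*-P_n\|_{\mathcal T}\le2\alpha+2\|P-P_n\|_{\mathcal T}.$$
Since $2|\mathcal T|\le|\mathcal Z|^{2t}$, Fact 1 gives
$$\mathbb E\|\hat Q-P\|_{\mathcal F}\le3\alpha+2\sqrt{t\log|\mathcal Z|/n}.$$
Under misspecification, the same proof applies with $\alpha+\eta$ in place of $\alpha$.

**Part (c).** The lower bound follows from (a). For estimation, use (b) and Lemma 7(a) with $m=\lceil C\kappa^2d/\varepsilon^2\rceil$.

For classification, apply the estimator $\hat Q$ of (b) to the class $\mathcal H_0=\{|h-h'|:h,h'\in\mathcal H\}$. By Lemma 7, $\rho_m(\mathcal H_0)\le C\sqrt{d/m}$. Half of the stated sample size therefore gives $\mathbb E\|\hat Q-P\|_{\mathcal H_0}\le\varepsilon/2$. Choose one representative of $\mathcal H$ for each pattern on the support of $\hat Q$. There are at most $2^t$ representatives, and the representative $\bar h$ of $h$ satisfies $P|h-\bar h|\le\|\hat Q-P\|_{\mathcal H_0}$. Apply Lemma 6 with the other half of the sample. ∎

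### A.2 Proof of Theorem 2(a)

Necessity follows from Theorem 1(a). Suppose that $\rho_m(\mathcal F)\to0$. By Lemma 7(a), this holds for binary classes with $d_G<\infty$. By Lemma 7(b), the class
$$\mathcal F_\varepsilon=\{(|f-f'|-\varepsilon)_+:f,f'\in\mathcal F\}$$
also has $\rho_m\to0$. Apply Lemma 2 to $\mathcal F_\varepsilon$, obtaining a sample size $s$ and a grid $\Gamma$.

Choose one representative for each pattern $(\lfloor f(z)/\varepsilon\rfloor)_{z\in\Gamma}$. There are at most $(1+1/\varepsilon)^{s^D}$ patterns. If $\bar f$ represents $f$, then $(|f-\bar f|-\varepsilon)_+$ vanishes on $\Gamma$. Hence $\sup_fP|f-\bar f|\le2\varepsilon$ with probability at least $1-\varepsilon$, and its expectation is at most $3\varepsilon$.

By Lemma 6, a further $Cs^D\log(2/\varepsilon)/\varepsilon^2$ observations give error at most $4\varepsilon$ in either task. Rescaling $\varepsilon$ proves sufficiency. The quantitative claim follows from the bound on $s$ in Lemma 2. ∎

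### A.3 Proof of Theorem 2(b)

**Proof overview.** Two independent causes select a cell of a square, and their common effect carries a share of a secret. Two shares from one row or column reveal the secret, which keeps $d_G$ small. The observed cells typically lie in distinct rows and columns, and their shares reveal nothing about the next label.

**Step 1: embedding.** Let $S,T$ be a collision. The sets $S\setminus T$, $T\setminus S$ and $S\cap T$ are all nonempty. For $a,b\in\mathbb N$ and a bit string $u$, let $\iota(a,b,u)\in\mathbb N^D$ have coordinates equal to

- $a$ on $S\setminus T$, and $b$ on $T\setminus S$;
- an injective encoding of $(a,b,u)$ on $S\cap T$;
- $1$ elsewhere.

If $A,B$ are independent and $g$ is any function, then the law of $\iota(A,B,g(A,B))$ belongs to $\mathcal P(G)$. To see this, choose rooted sets $\tilde S,\tilde T$ whose observed parts are $S,T$. Their roots differ, since otherwise $\tilde S\cup\tilde T$ would be rooted. Generate $A$ at the first root and pass it along edges of $\tilde S$. Do the same for $B$ in $\tilde T$. Each vertex in both sets stores $(A,B,g(A,B))$, and each vertex in neither set is constant.

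If $a\ne a'$ and $b\ne b'$, then $\iota(a,b,u)$ and $\iota(a',b',u')$ differ exactly on $S\cup T$. Such points cannot lie on a common causal line.

**Step 2: the class $\mathcal H$.** Choose disjoint sets $I_n\subset\mathbb N$ of size $N=2n(n+1)$, and fix $n$. A *matching* is a set of $n+1$ cells of $I_n^2$ with distinct rows and distinct columns. A *secret* $\theta$ consists of one bit $\theta_{M,p}$ for each matching $M$ and each $p\in M$.

For a cell $p$, let $u_\theta(p)$ list, in a fixed order, all bits $\theta_{M,p'}$ with $p\notin M$. Define
$$x_\theta(p)=\iota(p,u_\theta(p)),\qquad y_\theta(p)=\sum_{M\ni p}\theta_{M,p}\bmod 2.$$
Let $h_\theta$ be the indicator of $\{x_\theta(p):y_\theta(p)=1\}$. Let $\mathcal H$ contain $h_\theta$ for all $n$ and $\theta$. Let $P_\theta$ be the law of $x_\theta(p)$ for uniform $p\in I_n^2$. By Step 1, $P_\theta\in\mathcal P(G)$.

No matching contains two cells of one row or column. Therefore, for distinct cells $p,p'$ in one row or column,
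$$x_\theta(p)=x_{\theta'}(p)\ \text{ and }\ x_\theta(p')=x_{\theta'}(p')\quad\Longrightarrow\quad\theta=\theta'.\tag{1}$$

Suppose that three points of a causal line are shattered. Some $h_\theta$ equals $1$ on all three, so they are $x_\theta(p_1),x_\theta(p_2),x_\theta(p_3)$ for distinct cells. By Step 1, $p_1$ and $p_2$ share a row or column. By (1) and the disjointness of the $I_n$, no other member of $\mathcal H$ equals $1$ on the first two points. The pattern $(1,1,0)$ is thus missing. This contradiction proves $d_G(\mathcal H)\le2$.

**Step 3: lower bounds.** Draw $\theta$ uniformly, sample from $P_\theta$, and label by $h_\theta$. The best classifier in $\mathcal H$ has zero error. The training cells $p_1,\dots,p_n$ and the test cell $p_0$ form a matching $M$ with probability at least $1-n(n+1)/N=1/2$. In that case, flipping $\theta_{M,p_0}$ flips the test label and changes neither the labeled sample nor the test input. The conditional error is $1/2$, so $\mathrm{Cls}_n(\mathcal H)\ge1/4$.

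For estimation, condition on training cells with distinct rows and columns, an event of probability at least $1/2$. Complete them to a matching $M$ by a cell $p_0$, and obtain $\theta'$ from $\theta$ by flipping $\theta_{M,p_0}$. The two secrets produce the same sample. By (1), $x_\theta$ and $x_{\theta'}$ agree on at most one cell per row, so $P_{\theta'}h_\theta\le1/N\le1/4$. The estimation errors under the two secrets thus sum to at least $P_\theta h_\theta-1/4$. Each $y_\theta(p)$ is a fair bit, so $\mathbb E_\theta P_\theta h_\theta=1/2$. Since $\theta'$ is also uniform, the conditional expected error is at least $1/8$. Hence $\mathrm{Est}_n(\mathcal H)\ge1/16$.

For fixed $n$, a secret has at most $(n+1)N^{2n+2}$ bits. Restricting to the coordinate values used for that $n$ gives the claim about finite spaces.

**Step 4: the class $\mathcal H'$.** Let $\mathcal H'$ consist of the finite sets shattered by $\mathcal H$, identified with their indicators. This family is closed under subsets. It therefore shatters exactly the same finite sets as $\mathcal H$, and $d_G(\mathcal H')\le2$.

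Fix $P\in\mathcal P(G)$ and $m$. Let $W$ be the support of the measure that Lemma 1 gives for $\mathcal H'$. For $A\in\mathcal H'$, the set $A\setminus W$ also belongs to $\mathcal H'$, so $P(A\setminus W)\le\kappa\rho_m(\mathcal H')$.

Let $X$ be the set of points in a sample of size $s$, and represent $A$ by $A\cap X$. There are at most $2^s$ representatives. Using $x(1-x)^s\le1/s$ on $[0,1]$, we get
$$\mathbb E\sup_{A\in\mathcal H'}P(A\setminus X)\le\kappa\rho_m(\mathcal H')+\mathbb EP(W\setminus X)\le\frac{C\kappa}{\sqrt m}+\frac{m^\kappa}s.$$
This can be made arbitrarily small, uniformly in $P$. By Lemma 6, $\mathcal H'$ is estimable and learnable. ∎

### A.4 Proof of Theorem 3

Number the vertices topologically. Every parent set is a clique, because there is no v-structure. Let $\hat P_j$ be the product of the first $j$ factors of $\hat P_{\rm aug}$.

By induction, $\hat P_j$ is a probability measure whose marginal on every clique in $[j]$ is the empirical marginal. Indeed, the marginal of $\hat P_{j-1}$ on $\mathrm{pa}(j)$ is empirical, so the $j$-th denominator is nonzero on its support. The marginal of $\hat P_j$ on $\mathrm{pa}(j)\cup\{j\}$ is then empirical, and this set contains every clique of $[j]$ through $j$.

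Let $P^{(j)}$ draw the first $j$ coordinates from $\hat P_j$ and the others from the true structural equations. Then $P^{(0)}=P$ and $P^{(D)}=\hat P_{\rm aug}$. It suffices to show that each $P^{(j)}-P^{(j-1)}$ has mean zero and expected norm at most $\rho_n(\mathcal F)$.

Fix $j$, put $A=\mathrm{pa}(j)$, and condition on the first $j-1$ coordinates of all observations. The values $Z_i^j$ are then independent, with laws $P(\cdot\mid Z_i^A)$. Let $\tilde Z_i^j$ be conditionally independent copies.

Independently of these values, draw the random map $\psi$ of Lemma 3 for $\hat P_{j-1}$ and the clique $A$, and draw one noise vector $E=(E_k)_{k>j}$. Let $x_i(y)$ be the point that starts with $(\psi(Z_i^A),y)$ and is completed by the true structural equations with noise $E$. Since the marginal of $\hat P_{j-1}$ on $A$ is empirical,
$$(P^{(j)}-P^{(j-1)})f=\mathbb E_{\psi,E,\tilde Z}\ \frac1n\sum_{i=1}^n\Big(f(x_i(Z_i^j))-f(x_i(\tilde Z_i^j))\Big).\tag{2}$$
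This has mean zero.

For fixed $\psi$ and $E$, the $2n$ points in (2) lie on a causal line. To check this, compare $x_i(y)$ and $x_{i'}(y')$.

- If $Z_i^A=Z_{i'}^A$, their difference set within $[j]$ is empty or $\{j\}$.
- Otherwise, their difference set within $[j-1]$ is connected and meets $A$. It stays connected if $j$ is added.

Any later vertex at which they differ has a parent at which they differ, because the noise is shared. The whole difference set is therefore empty or connected. By Lemma 4(d), it is rooted if it is nonempty.

Now apply Jensen's inequality to (2). Given $\psi$ and $E$, we may insert the signs $\sigma_i$, because swapping $Z_i^j$ and $\tilde Z_i^j$ preserves the joint law. Definition 2 gives $\mathbb E\|P^{(j)}-P^{(j-1)}\|_{\mathcal F}\le\rho_n(\mathcal F)$.

The lower bound is Theorem 1(a), and the binary case is Lemma 7(a). ∎

### A.5 Proof of Proposition 1

Let $d=d_G(\mathcal H)$. Singletons are causal lines for every CG, so we may assume $1\le d<\infty$. Suppose that $\mathcal H$ shatters a causal line of $G'$ with more than $D!\,d^D$ points. Identify each point $z$ with the set $\{(j,z^j):j\in[D]\}$. By Fact 4, the line contains an $S$-sunflower of size $d+1$. The set $S$ is an effect set of $G'$, hence of $G$. By Lemma 4(c), the sunflower is a causal line of $G$, which is a contradiction.

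For the second claim, let $S$ be an effect set of $G'$ but not of $G$. Take all subsets of an $S$-sunflower of size $q$. This sunflower is a causal line of $G'$, and no two of its points lie on a causal line of $G$. ∎

### A.6 Lemmas

**Lemma 1 (Sparse approximation).** *Let $V$ be partitioned into $\kappa$ cliques. For every $P\in\mathcal P(G)$ and $m$, the uniform distribution $Q$ on some multiset of $m^\kappa$ points satisfies $\|Q-P\|_{\mathcal F}\le\kappa\rho_m(\mathcal F)$.*

*Proof.* Group the noises by clique. Then $P$ is the image of a product of $\kappa$ measures under the structural equations. Replace each factor by an independent empirical measure of $m$ draws, and let $Q$ be the image. By Lemma 4(b), each term in the bound of Lemma 5 is at most $\rho_m(\mathcal F)$. The claim thus holds in expectation, and hence for some realization. ∎

**Lemma 2 (The augmented points form a net).** *Let $G$ have no collision, let $\mathcal K$ be a class of $[0,1]$-valued functions with $\rho_m(\mathcal K)\to0$, and let $\varepsilon\in(0,1)$. There is an $s$ such that, for every $P\in\mathcal P(G)$, with probability at least $1-\varepsilon$, every $g\in\mathcal K$ that vanishes on*
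$$\Gamma=\prod_{j=1}^D\{Z_1^j,\dots,Z_s^j\}$$
*satisfies $Pg\le\varepsilon$. If $\rho_m(\mathcal K)\le C\sqrt{d/m}$ for all $m$, with $d\ge1$, one can take $s\le(2d/\varepsilon)^{C_D}$.*

*Proof.* We cover the space by boxes in which each coordinate is either fixed or unlikely to repeat. On each box, we dominate $P$ by a product measure.

**Step 1: boxes.** Set $\tau_0=1$. For $l=0,\dots,D$, define successively
$$\delta_l=\frac{\varepsilon}{(D+1)(1+1/\tau_l)^D},\qquad a_l=\frac{\delta_l}{2D},\qquad\gamma_l=\frac{a_l^D\delta_l}2.$$
Let $m_l$ be the least positive integer with $D\rho_{m_l}(\mathcal K)\le\gamma_l\delta_l/4$, and put
$$\tau_{l+1}=\frac{\gamma_l\delta_l^2}{8Dm_l^2}<\tau_l.$$
Take $s=\lceil\max_l8Dm_l/\delta_l^2\rceil$. Under the last hypothesis of the lemma, each of these $D+1$ steps is polynomial, which gives the bound on $s$.

A *box of level $l$* is specified by a set $J\subset[D]$ and values $(b^j)_{j\in J}$, each of marginal probability greater than $\tau_l$. It is the set
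$$R=\{z:\ z^J=b,\ \ P(Z^j=z^j)\le\tau_{l+1}\text{ for all }j\notin J\}.$$
There are at most $(1+1/\tau_l)^D$ boxes of level $l$. The boxes of all levels cover $\mathcal Z$, since the $D$ marginal probabilities of a point miss one of the $D+1$ intervals $(\tau_{l+1},\tau_l]$.

The sum of $\delta_l$ over all boxes is at most $\varepsilon$. It therefore suffices to prove the following for each box $R$ of level $l$: with probability at least $1-\delta_l$, every $g$ vanishing on $\Gamma$ has $P(g1_R)\le\delta_l$.

Fix $R$ and drop the subscript $l$ from $\delta,a,\gamma,m$. We may assume $P(R)>\delta$. By Chebyshev's inequality, at least $Dm$ of the $s$ observations fall in $R$, except with probability at most $4/(sP(R))\le\delta/2$. If $J=[D]$, then $R$ is one point and we are done. Otherwise, put $S=[D]\setminus J$.

**Step 2: domination.** Singletons are effect sets and there is no collision. Hence the maximal effect sets contained in $S$ form a partition $S_1,\dots,S_r$ of $S$.

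Replace the structural equations on $J$ by the constants $b$. In the new system, a noise $E_v$ with $v\notin J$ can influence only the vertices reachable from $v$ by directed paths avoiding $J$. These vertices, including $v$, form a rooted set. Its observed part is empty or is an effect set in $S$, so it lies in a single $S_k$. Different blocks therefore depend on disjoint sets of noises. The new law on $S$ is thus a product $\nu=\bigotimes_k\nu_k$.

Whenever the original system gives $Z^J=b$, the two systems have the same solution. Therefore
$$P(Z\in R,\ Z^S\in\cdot)\le\nu(\cdot).$$
Let $\mu_k$ be the law of $Z^{S_k}$ given $Z\in R$, and let $\mu=\bigotimes_k\mu_k$. The density $u_k=d\mu_k/d\nu_k$ exists, and $\mu_k(u_k<a)\le a$. Write $g_b=g(b,\cdot)$. Splitting according to whether some $u_k$ is below $a$, we obtain
$$P(g1_R)\le Da+\int g_b\prod_k1[u_k\ge a]\,d\nu\le\frac\delta2+a^{-D}\mu g_b.\tag{3}$$

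**Step 3: sampling.** Extend the sample to an infinite sequence, and split its first $rm$ points in $R$ into $r$ consecutive groups of size $m$. Let $\hat\mu_k$ be the empirical measure of the $S_k$-coordinates in group $k$, and let $\hat\mu=\bigotimes_k\hat\mu_k$.

Under $\mu_k$, every atom of every coordinate has mass at most $\tau_{l+1}/\delta$. Among $2m$ draws from $\mu_k$, some coordinate thus repeats a value with probability at most $2|S_k|m^2\tau_{l+1}/\delta$. If none does, fixing the other coordinates gives an $S_k$-sunflower, which is a causal line by Lemma 4(c). Lemma 5 now yields
$$\mathbb E\sup_g|(\hat\mu-\mu)g_b|\le D\rho_m(\mathcal K)+\frac{2Dm^2\tau_{l+1}}\delta\le\frac{\gamma\delta}2.$$

By Markov's inequality and Step 1, with probability at least $1-\delta$, this supremum is at most $\gamma$ and all the points used are among the first $s$. On that event, a function $g$ vanishing on $\Gamma$ has $\hat\mu g_b=0$, so $\mu g_b\le\gamma$. Inequality (3) gives $P(g1_R)\le\delta$. ∎

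**Lemma 3 (Connected coupling).** *Let $Q$ be a finitely supported distribution that factorizes over a directed acyclic graph on $[j]$ without v-structures. Let $B$ be a clique, possibly empty. There is a random map $\psi$, defined on the support of the marginal of $Q$ on $B$, such that $\psi(b)\sim Q(\cdot\mid z^B=b)$ for each $b$, and $\Delta(\psi(b),\psi(b'))$ is connected whenever $b\ne b'$.*

*Proof.* Use induction on $j$, with the vertices in topological order. The case $j=0$ is trivial. Put $A=\mathrm{pa}(j)$, which is a clique.

If $j\notin B$, take the map for $[j-1]$ and $B$. Append coordinate $j$ through a structural equation for $Q$, using the same noise for all $b$. This coordinate can differ only if a parent differs, so connectedness is preserved.

If $j\in B$, then $B\setminus\{j\}\subset A$. For each $b$, draw $a(b)$ from the law of $z^A$ given $z^B=b$. Independently, take the map $\psi'$ for $[j-1]$ and $A$. Set $\psi(b)=(\psi'(a(b)),b^j)$. This has the required law, since $z^j$ is independent of $z^{[j-1]}$ given $z^A$. Let $b\ne b'$. If $a(b)=a(b')$, the difference set is $\{j\}$. Otherwise its part in $[j-1]$ is connected and meets $A$, so it is connected with or without $j$. ∎

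### A.7 Facts

For fixed points $z_1,\dots,z_n$, write $\mathrm{Rad}(\mathcal F)=\mathbb E_\sigma\sup_f|\frac1n\sum_i\sigma_if(z_i)|$.

**Fact 1 ([16, Chapters 2–4]).** For a class $\mathcal T$ of $K$ functions with values in $[0,1]$, we have $\mathbb E\|P_n-P\|_{\mathcal T}\le\sqrt{\log(2K)/(2n)}$. A binary class with VC dimension at most $d$ on $\{z_1,\dots,z_n\}$ has $\mathrm{Rad}\le C\sqrt{d/n}$.

**Fact 2 ([17, Chapter 14]).** Over all labeled distributions on a shattered set of $d\ge2$ points, the minimax expected excess classification error is at least $c\min\{1,\sqrt{d/n}\}$.

**Fact 3 ([18, Theorem 4.12]).** If $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$, then $\mathrm{Rad}(\varphi\circ\mathcal F)\le2\,\mathrm{Rad}(\mathcal F)$.

**Fact 4 (Sunflower lemma [19]).** Any family of more than $D!\,d^D$ sets of size $D$ contains $d+1$ sets whose pairwise intersections are all equal.

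### A.8 Basic Lemmas

**Lemma 4 (Causal lines).**

*(a) Every distribution on a causal line belongs to $\mathcal P(G)$.*

*(b) For fixed structural equations, the outputs of finitely many noise vectors that agree outside a clique form a causal line.*

*(c) If $S$ is an effect set, every $S$-sunflower is a causal line.*

*(d) Let $U=\emptyset$. If there is no v-structure, the rooted sets are exactly the nonempty connected sets. There is a collision if and only if there is a v-structure.*

*Proof.* (a) Lift the distribution to the finite set in Definition 1. Fix a topological order, a vertex $v$, and a value of its parents. Consider the lifted points with this parent value. If two of them differ at $v$, then $v$ is the unique root of their difference set, so they agree on all vertices before $v$. Any third point differs at $v$ from one of these two, so it agrees with both before $v$. Thus, given its parents, either $v$ is constant or all its predecessors are. In both cases $v$ is conditionally independent of its predecessors. This is the Markov factorization.

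(b) At a root of the difference set of two solutions, the parents agree, so the noises differ. All roots therefore lie in the clique. Distinct roots are nonadjacent, so there is only one.

(c) Write $S=T\cap[D]$ with $T$ rooted. Give the $i$-th point the value $i$ on $T\cap U$ and $0$ on the other hidden vertices.

(d) Rooted sets are connected, since following parents leads to the root. If a connected set has two roots, take a shortest path between them within the set. Both end edges point into the path, so some interior vertex receives both of its path edges. Its two neighbors on the path are nonadjacent by minimality, which gives a v-structure. Without v-structures, the effect sets are therefore the connected sets, and there is no collision. Conversely, a v-structure $a\to v\leftarrow b$ gives the collision $\{a,v\},\{b,v\}$. ∎

**Lemma 5 (Products).** *Let $\hat\mu_1,\dots,\hat\mu_r$ be independent empirical measures of $m$ draws from $\mu_1,\dots,\mu_r$. For any class $\mathcal K$ of $[0,1]$-valued functions,*
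$$\mathbb E\Big\|\bigotimes_k\hat\mu_k-\bigotimes_k\mu_k\Big\|_{\mathcal K}\le\sum_{k=1}^r\sup_x\ \mathbb E\sup_{g\in\mathcal K}\Big|\frac1m\sum_{i=1}^m\sigma_i\big(g(x,\xi_i)-g(x,\xi_i')\big)\Big|.$$
*In the $k$-th term, $x$ fixes all arguments except the $k$-th, and the $\xi_i,\xi_i'$ are independent draws from $\mu_k$.*

*Proof.* Replace the factors one at a time. The $k$-th difference integrates $(\hat\mu_k-\mu_k)g(x,\cdot)$ against a probability measure in $x$ that is independent of $\hat\mu_k$. Move the supremum inside this integral and symmetrize. ∎

**Lemma 6 (Representatives).** *Suppose that a first sample determines a map $f\mapsto\bar f\in\mathcal F$ with at most $K$ values, and that $\mathbb E\sup_fP|f-\bar f|\le\beta$. Then $n$ further observations give error at most $\beta+\sqrt{2\log(2K)/n}$ in estimation and, for binary classes, in classification.*

*Proof.* For estimation, use the empirical mean of $\bar f$. For classification, minimize the empirical error over the representatives. Replacing $f$ by $\bar f$ changes its mean or classification error by at most $P|f-\bar f|$. Apply Fact 1 conditionally on the first sample. ∎

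**Lemma 7 (Comparison of complexities).**

*(a) If $d=d_G(\mathcal H)$, then $\rho_n(\mathcal H)\le C\sqrt{d/n}$. If $d\ge2$, then $\rho_n(\mathcal H)\ge c\min\{1,\sqrt{d/n}\}$.*

*(b) For $\eta\ge0$, the class $\mathcal F_\eta=\{(|f-f'|-\eta)_+:f,f'\in\mathcal F\}$ satisfies $\rho_n(\mathcal F_\eta)\le8(\rho_n(\mathcal F)+n^{-1/2})$.*

*Proof.* For any class, $\rho_n$ is at most twice the supremum of $\mathrm{Rad}$ over points on a causal line.

(a) Subsets of causal lines are causal lines, so Fact 1 gives the upper bound. For the lower bound, take $k=\min\{\lfloor d/2\rfloor,n\}$ disjoint pairs from a shattered causal line. Repeat each pair $r=\lfloor n/k\rfloor$ times, and fill the remaining positions with pairs $z_i=z_i'$. Shattering and Khintchine's inequality give
$$\rho_n(\mathcal H)\ge\frac kn\,\mathbb E|\sigma_1+\dots+\sigma_r|\ge c\sqrt{k/n}.$$

(b) On a causal line, taking all $z_i'=z_1$ in Definition 2 shows that $\mathrm{Rad}(\mathcal F)\le\rho_n(\mathcal F)+n^{-1/2}$. Passing to the differences $f-f'$ costs a factor $2$. Fact 3 with $\varphi(x)=(|x|-\eta)_+$ costs another factor $2$, and returning to $\rho_n$ costs the last. ∎
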